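# A short proof of the bias and variance formulas for the trapezoidal spectral estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Politis and Romano (1994, Theorem 1) found the order of the bias and the asymptotic variance of the spectral estimator with trapezoidal lag-window. A short, self-contained proof of their theorem is given, under the same assumptions on the autocovariances and the bandwidth. The bias follows from one inequality. The variance follows from the fact that each row and column of the estimator's weight matrix has total variation at most two; no general variance formula for lag-window estimators is invoked.

For the variance, fourth-order cumulants are assumed summable, which covers both kinds of sufficient conditions listed by Politis and Romano. Their hypothesis is worded as the validity of the variance formula for Bartlett's estimator. A counterexample shows that this formula alone, without the conditions behind it, is not enough.

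**Keywords.** Bartlett's estimator, bias reduction, cumulants, flat-top lag-windows, quadratic forms, total variation.

## 1. Introduction

Let $\{X_t,\ t\in Z\}$ be a real stationary time series with mean zero, autocovariance $R(s)=EX_tX_{t+s}$, and spectral density $f(w)=\frac1{2\pi}\sum_sR(s)e^{-jsw}$, where $j=\sqrt{-1}$. Given $X_1,\dots,X_N$, put $\hat R(s)=N^{-1}\sum_{t=1}^{N-|s|}X_tX_{t+|s|}$. For integers $0\le\bar m<M<N$ and $h=\bar m/(M-\bar m)$, the trapezoidal estimator is

$$\hat f_h(w)=\frac1{2\pi}\sum_{|s|\le M}\lambda(s)\hat R(s)e^{-jsw},\qquad \lambda(s)=\min\Big\{1,\frac{(M-|s|)^+}{M-\bar m}\Big\},\tag{1}$$

where $x^+=\max(x,0)$. The choice $\bar m=0$ gives Bartlett's estimator $\tilde f$. Under suitable conditions, as $M\to\infty$ and $M/N\to0$,

$$\frac NM\,Var(\tilde f(w))\to\frac23f^2(w)(1+\eta(w)),\tag{2}$$

where $\eta(w)=1$ for $w=0,\pm\pi$, and $\eta(w)=0$ elsewhere in $[-\pi,\pi]$. Variance formulas will be written as limits, so that they make sense when $f(w)=0$.

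Politis and Romano (1994, 1995) studied the case $\bar m\sim cM$, with $0<c<1$. If $\sum|s|^r|R(s)|<\infty$ and $M^r/N\to0$, the bias is $o(1/M^r)$, and under the conditions for (2) the limit in (2) is multiplied by $2c+1$. Their bias argument splits the error into five sums. Their variance argument evaluates the norm of $\lambda$, and so rests on the general variance formula for lag-window estimators.

That formula goes back to Parzen (1957); cf. Hannan (1970), Anderson (1971) and Rosenblatt (1985). The classical time-domain proof expands the covariances of the $\hat R(s)$, controls the boundary factors in the resulting multiple sums, and passes to the limit. Kreiss, Leucht and Paparoditis (2024, Lemma 2) give a recent version for differentiable windows, and Liu and Wu (2010) approach the problem through $m$-dependent and martingale approximations. Yaskov (2015) bounds the variance by the norm of the weight matrix under covariance conditions, but does not obtain the exact constant. Berg and Politis (2009) extend the bias result to general flat-top windows, taking the order of the variance as an assumption.

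In the present proof the window and the two ends of the sample are placed in one array, and a single total variation bound handles them together. The error estimate holds for every $N$, so no limits have to be interchanged. The cumulant expansion used at the start is classical, and bounding the effect of a shift by a total variation is familiar from the treatment of data tapers (cf. Brillinger (1975)). The bias argument is a condensed form of that of Politis and Romano.

Sections 2.1 and 2.2 set up the notation and state the theorem. Section 2.3 shows that (2) by itself cannot replace the fourth-order condition, and Section 3 has some closing comments. The proofs are given in the Appendix.

## 2. Bias and variance of the trapezoidal estimator

**2.1. The estimator as a quadratic form.** When fourth moments are finite, let $\kappa(t,u,t',u')$ be the joint cumulant of $X_t,X_u,X_{t'},X_{u'}$. Thus

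$$Cov(X_tX_u,X_{t'}X_{u'})=R(t'-t)R(u'-u)+R(u'-t)R(t'-u)+\kappa(t,u,t',u').$$

The fourth-order condition to be used is

$$K\equiv\sup_t\sum_{u,t',u'}|\kappa(t,u,t',u')|<\infty.\tag{3}$$

Politis and Romano (1994, footnote 1) list two kinds of conditions for (2). One is summability of cumulants, which includes (3). The other is that $X_t=\sum_i\theta_iZ_{t-i}$, with i.i.d. centered $Z_t$, $EZ_t^4<\infty$, and $\sum|i|^{1/2}|\theta_i|<\infty$. In that case

$$\kappa(t,u,t',u')=\kappa_Z\sum_i\theta_{t-i}\theta_{u-i}\theta_{t'-i}\theta_{u'-i},$$

where $\kappa_Z$ is the fourth cumulant of $Z_t$. Hence $K\le|\kappa_Z|(\sum|\theta_i|)^4$, and (3) holds again.

For $(t,u)\in Z^2$, let $L(t,u)=\lambda(t-u)$ if $1\le t,u\le N$, and $L(t,u)=0$ otherwise. Put $A(t,u)=L(t,u)\cos((t-u)w)$. Then

$$Q\equiv2\pi N\hat f_h(w)=\sum_{t,u}A(t,u)X_tX_u,$$

and the cumulants contribute to $Var(Q)$ the amount

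$$C=\sum_{t,u,t',u'}A(t,u)A(t',u')\kappa(t,u,t',u').\tag{4}$$

**2.2. Performance of the estimator.** The following lemma evaluates the rest of the variance.

**Lemma 1** *Assume that fourth moments are finite and that $\sum|s||R(s)|<\infty$. Then, for $w\in[-\pi,\pi]$ and $0\le\bar m<M<N$,*

$$\frac NM\,Var(\hat f_h(w))=\frac23\Big(1+\frac{2\bar m}M\Big)f^2(w)(1+\eta(w))+\frac{C}{4\pi^2MN}+O\Big(\frac1M+\frac MN\Big),\tag{5}$$

*where the implied constant depends only on $w$ and $R(\cdot)$.*

The theorem of Politis and Romano can now be stated, with its fourth-order hypothesis made explicit.

**Theorem 1** *Let $r$ be a positive integer with $\sum|s|^r|R(s)|<\infty$. As $N\to\infty$, let $M\to\infty$, $M^r/N\to0$, and $\bar m/M\to c\in(0,1)$. Then*

$$\sup_{w\in[-\pi,\pi]}|Bias(\hat f_h(w))|=o(1/M^r).\tag{6}$$

*If also fourth moments are finite and (3) holds, then for every $w\in[-\pi,\pi]$,*

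$$\frac NM\,Var(\hat f_h(w))\to\frac23(2c+1)f^2(w)(1+\eta(w)).\tag{7}$$

*More generally, given finite fourth moments, (7) holds at $w$ if and only if $C=o(MN)$ at $w$.*

Since $(3h+1)/(h+1)=1+2\bar m/M\to2c+1$, equation (7) gives both forms of the constant in the original statement.

**2.3. The role of the fourth-order condition.** The original statement asks that the series be one for which (2) holds. If this refers to the conditions listed for (2), it is covered by Theorem 1. If it refers to the bare formula (2), the variance assertion is false, even when (2) is assumed at all frequencies and for all bandwidths.

**Theorem 2** *There is a strictly stationary, uncorrelated series with mean zero, variance one and finite fourth moments, with the following properties.*

*(a) Equation (2) holds for every $w\in[-\pi,\pi]$ and every sequence $M\to\infty$ with $M/N\to0$.*

*(b) If such a sequence $M$ consists of powers of two, and $\bar m=M/2$, then*

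$$\frac NM\,Var(\hat f_h(0))\to\Big(\frac83-\frac1{576\pi^2}\Big)f^2(0),$$

*whereas the limit in (7) is $\frac83f^2(0)$.*

This series satisfies the assumptions for (6) for any $r$, if $M$ is the largest power of two not exceeding $N^{1/(2r+1)}$. The construction combines a randomly shifted Haar basis with parity constraints on signs. Both devices are well known; cf. Bradley and Pruss (2009) for a stationary counterexample built from parity constraints on many scales. Theorem 2 is not used in the proof of Theorem 1.

## 3. Comments and conclusions

The main step of the proof, inequality (10) below, uses only that $\lambda$ is even, takes values in $[0,1]$, and is nonincreasing in $|s|$. It is uniform in $w$ and needs no continuity of the window, so it applies to the truncated periodogram as well. Under (3) and $\sum|s||R(s)|<\infty$, Lemma 1 also proves (2), and supplies a remainder term for both (2) and (7).

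The cumulant term $C$ is an indefinite quadratic form in the window. The trapezoid is a linear combination of two triangles, and $C$ can be negligible for each triangle while their cross term is not. Theorem 2 exploits this; condition (3) rules it out.

## Appendix: Technical proofs

Write $S_k=\sum_s|s|^k|R(s)|$, with $S_0=\sum_s|R(s)|$.

PROOF OF LEMMA 1. Each of the $N$ nonzero rows of $L$, and each of its $N$ nonzero columns, rises from 0 to 1 and then falls back to 0. Its total variation is therefore 2. A unit shift in either coordinate thus changes $L$ by $2N$ in the $l_1$ norm, and by the triangle inequality

$$\sum_{t,u}|L(t+p,u+q)-L(t,u)|\le2N(|p|+|q|).\tag{8}$$

By the definition of $\kappa$ and the symmetry of $A$,

$$Var(Q)=C+2\sum_{t,u}A(t,u)\sum_{p,q}R(p)R(q)\,L(t+p,u+q)\cos((t-u+p-q)w).\tag{9}$$

Replace $L(t+p,u+q)$ by $L(t,u)$. Since $\sum_pR(p)e^{\pm jpw}=2\pi f(w)$, the inner sum becomes exactly $(2\pi f(w))^2A(t,u)$. Since $|A|\le1$, the cost of the replacement is bounded by (8):

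$$\Big|Var(Q)-C-2(2\pi f(w))^2\sum_{t,u}A^2(t,u)\Big|\le4N\sum_{p,q}|R(p)R(q)|(|p|+|q|)=8NS_0S_1.\tag{10}$$

It remains to sum $A^2$ along diagonals. With $b(s)=(1-|s|/N)\lambda^2(s)$,

$$\frac2N\sum_{t,u}A^2(t,u)=\sum_sb(s)(1+\cos2sw)=(1+\eta(w))\sum_sb(s)+O(1).$$

Indeed, if $\eta(w)=1$ then $\cos2sw=1$. Otherwise the partial sums of $\cos2sw$ are bounded and $b$ has total variation 2, so summation by parts applies. Finally,

$$\sum_sb(s)=\sum_s\lambda^2(s)+O(M^2/N)=2\bar m+\tfrac23(M-\bar m)+O(1+M^2/N).$$

Dividing (10) by $4\pi^2MN$ gives (5). ∎

PROOF OF THEOREM 1. We have $E\hat R(s)=(1-|s|/N)^+R(s)$. The number $1-\lambda(s)(1-|s|/N)^+$ equals $|s|/N$ for $|s|\le\bar m$, and lies in $[0,1]$ for all $s$. Hence, for all $w$,

$$2\pi|Bias(\hat f_h(w))|\le\frac{S_1}N+\frac1{\bar m^r}\sum_{|s|>\bar m}|s|^r|R(s)|=o(1/M^r),$$

which is (6). By Lemma 1, (7) is equivalent to $C=o(MN)$. Under (3), equation (4) gives $|C|\le KN=o(MN)$. ∎

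PROOF OF THEOREM 2. *The series.* Let $\beta_0,\beta_1,\dots$ be independent fair bits. For $\ell=2^k$, an *$\ell$-block* is a set of $\ell$ consecutive integers whose first element is congruent to $\sum_{i<k}\beta_i2^i$ modulo $\ell$. The blocks form nested partitions of $Z$, whose joint law is translation invariant.

For a block $I$ of length $\ell\ge2$, let $\psi_I$ equal $\ell^{-1/2}$ on the left half of $I$, $-\ell^{-1/2}$ on the right half, and 0 elsewhere. Then

$$\sum_I\psi_I(t)\psi_I(u)=1\{t=u\},\tag{11}$$

because the sum over lengths up to $\ell$ telescopes to $1\{t=u\}-\ell^{-1}1\{t,u\text{ lie in one }\ell\text{-block}\}$.

For each $\ell\ge2$, number the $\ell$-blocks inside each $8\ell$-block from 0 to 7, and call those numbered $0,2,3,7$ a *quartet*. Quartets are disjoint. Given the blocks, let $\xi_I=\epsilon_I|Z_I|$, where the $Z_I$ are i.i.d. $N(0,1)$. The $\epsilon_I$ are fair signs, independent of the $Z_I$, and independent of one another except that their product over each quartet is $+1$.

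Any three distinct $\xi_I$ are then independent $N(0,1)$. The only nonzero fourth cumulants are those of the four members of a quartet, and they equal $(E|Z_I|)^4=4/\pi^2$.

Put $X_t=\sum_I\xi_I\psi_I(t)$. There is one nonzero term for each $\ell$, of $L_4$ norm $O(\ell^{-1/2})$, so the sum converges in $L_4$. The series is strictly stationary. Given the blocks, it has mean zero and, by (11), covariance $1\{t=u\}$. Hence $f\equiv1/(2\pi)$.

*The cumulant term.* Since the conditional mean and covariance are not random, $\kappa$ is the expectation of the conditional cumulant. The 24 orderings of a quartet fall into three pairings, so (4) becomes

$$C=\frac{32}{\pi^2}\,E\sum_{\text{quartets}}(a_{02}a_{37}+a_{03}a_{27}+a_{07}a_{23}).\tag{12}$$

Here $a_{ik}=\sum_{t,u}A(t,u)\psi_i(t)\psi_k(u)$, and $\psi_i$ belongs to the block numbered $i$. The distances $d=k-i$ in the three products are

$$(2,4),\qquad(3,5),\qquad(7,1).$$

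Each product has a factor whose two blocks are more than $\ell$ apart, so only $\ell<M$ contributes. For each $\ell$, at most two $8\ell$-blocks meet $[1,N]$ without lying inside it. Since $|a_{ik}|\le\ell$, and $\ell$ runs over powers of two, all such blocks together contribute $O(M^2)$.

The number of $8\ell$-blocks inside $[1,N]$ is at most $N/(8\ell)$, and equals $N/(8\ell)+O(1)$. For these blocks, $a_{ik}$ equals

$$\alpha_d=\sum_{|x|<\ell}\lambda(d\ell+x)\cos((d\ell+x)w)\,\gamma(x),$$

where

$$\gamma(x)=\sum_t\psi_I(t)\psi_I(t+x)=\begin{cases}1-3|x|/\ell,&|x|\le\ell/2,\\ |x|/\ell-1,&\ell/2\le|x|\le\ell.\end{cases}$$

The sequence $\gamma$ is even and sums to zero. So at $w=0$ we have $\alpha_d=0$ whenever $\lambda$ is linear on the interval $((d-1)\ell,(d+1)\ell)$.

*Part (a).* Let $\bar m=0$. Suppose first that $w\ne0$. The partial sums of $\cos sw$ are bounded, and the total variation of $\lambda(d\ell+x)\gamma(x)$ is bounded by an absolute constant. Hence $\alpha_d=O(1)$ uniformly in $\ell$ and $M$, and the inside blocks contribute $O(\sum_\ell N/\ell)=O(N)$.

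If $w=0$, then $\alpha_d=0$ unless $|d\ell-M|<\ell$. The two distances in each product differ by at least 2, so they cannot both satisfy this, and every product vanishes.

In both cases $C=O(N+M^2)=o(MN)$, and Lemma 1 gives (2).

*Part (b).* Let $w=0$, and let $M=2\bar m$ be a large power of two. Every $\ell<M$ divides both $\bar m$ and $M$. Hence $\alpha_d=0$ unless $d\ell\in\{\bar m,M\}$, which forces $d$ to be a power of two. Only the pair $(2,4)$ survives, and only for $\ell=M/4$.

The slope of $\lambda$ jumps by $-1/\bar m$ at $\bar m=2\ell$, and by $1/\bar m$ at $M=4\ell$. Therefore

$$\alpha_4=-\alpha_2=\frac1{2\ell}\sum_{0<x<\ell}x\gamma(x)\sim\frac\ell2\Big(\int_0^{1/2}y(1-3y)\,dy+\int_{1/2}^1y(y-1)\,dy\Big)=-\frac\ell{24}.$$

By (12), and because $M^2=o(MN)$,

$$C\sim-\frac{32}{\pi^2}\cdot\frac N{8\ell}\cdot\frac{\ell^2}{576}=-\frac{MN}{576\pi^2}.$$

Substituting this in (5), with $f^2(0)=1/(4\pi^2)$, proves (b). ∎
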